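# A Sharp Entropy Threshold for Unsupervised Ground Metric Learning on Densely Sampled Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised ground metric learning defines distances between the samples and between the features of a dataset as a joint fixed point of optimal transport (OT) maps. In practice, OT is replaced by the Sinkhorn divergence. We determine what is learned from noiseless, densely sampled radial bumps of width $h\to0$ on a closed $d$-dimensional Riemannian manifold. For an $\ell_1$ regularizer of weight $\tau=h^a$, $0<a<2$, we study the fixed points with the largest singular value as the entropic parameter $\varepsilon$ crosses $8\tau/(d\log(1/\tau))$. Below this threshold, in particular for exact OT, they approach $1-\exp(-\operatorname{dist}/\ell)$ uniformly, with an explicit length $\ell$. Hence they determine the geodesic distance. Above it, in particular for every fixed $\varepsilon>0$, they collapse to the squared distance along one eigenfunction of a weighted Laplacian, provided that $d\ge2$ and the first nonzero eigenvalue is simple.

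## 1 Introduction

Optimal transport turns a distance between the features of a dataset into a distance between its samples. Without labels or a feature embedding, the former has to come from the data matrix itself. Huizing, Cantini and Peyré [13] require each of the two distances to be the OT distance induced by the other, up to a factor and a regularizer of weight $\tau$. For large datasets, they use the Sinkhorn divergence [11] with an entropic parameter $\varepsilon$. Auffenberg, Bresch, Melnyk and Steidl [1] studied the existence of fixed points, proved convergence of several algorithms under contraction conditions, and asked which distances can take the place of OT. A replacement based on trees appears in [8].

These works leave open what the learned matrices say about the data, and whether the Sinkhorn version learns the same thing as exact OT. For graph Laplacians, such questions are answered by continuum limits on manifolds [7, 12]. For ground metric learning, we know only of limiting and special cases. As $\tau\to\infty$, the method returns its regularizer, and for $\varepsilon=\infty$, $\tau=0$, squared distances along principal components are fixed points [13]. For $\varepsilon=\tau=0$, Völlering [17] computed the analogous eigendistances of some Markov chains.

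We answer both questions for a manifold version of the translated histograms in [1, 13]. Samples and features have hidden positions $x_i$ and $y_k$ that densely fill a closed $d$-dimensional manifold, and the data are $X_{k,i}=\varphi(\operatorname{dist}(x_i,y_k)/h)$. We let $h\to0$ and $\tau=h^a$ with $0<a<2$, see Assumption 1, and set
$$\varepsilon_*:=\frac{8\tau}{d\log(1/\tau)}.$$
In both of the following cases, fixed points with largest singular value exist. Their feature matrices $A$, and likewise their sample matrices, behave as follows.

1. If $\varepsilon/\varepsilon_*\to\vartheta<1$ and $\sigma^2$ is the variance of the template, then
$$A_{k,l}=1-e^{-\operatorname{dist}(y_k,y_l)/\ell}+o(1),\qquad \ell:=\frac{\sigma h}{\sqrt{(1-\vartheta)\tau}}.$$
The limit does not depend on the sampling densities (Theorem 10).
2. If $\liminf\varepsilon/\varepsilon_*>1$, $d\ge2$, and the first nonzero eigenvalue of the weighted Laplacian is simple with eigenfunction $\phi_1$, then
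$$A_{k,l}=\frac{(\phi_1(y_k)-\phi_1(y_l))^2}{(\max\phi_1-\min\phi_1)^2}+o(1).$$
Thus only one coordinate of the manifold survives (Theorem 16).

The proofs rest on the observation that the debiasing in the Sinkhorn divergence can be removed by a change of unknowns. What remains is a control problem for two coupled random walks, as for bisimulation metrics [4, 10]. Informally, the walks earn $2\tau$ per step while they are together. To stay together most of the time, their increments must agree to within about $\tau^{1/4}h$, which costs $\frac d4\varepsilon\log(1/\tau)$ per step. The two amounts balance at $\varepsilon_*$.

Several tools are borrowed. Block couplings and logarithmic bounds for entropic OT appear in [5, 6], and gluing combined with data processing in [9]. Reflection couplings go back to [14] and were used for graph Laplacians in [3]. Testing a monotone scheme at extremal points follows [2].

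**Outline of the paper.** Section 2 introduces the fixed point problem and the data, and derives the monotone equation. Section 3 provides estimates for couplings. Sections 4 and 5 treat the regimes below and above the threshold. Standard facts are collected in Appendix A.

## 2 Fixed Point Problem

### 2.1 Sinkhorn Singular Vectors

Let $X\in\mathbb R_{\ge0}^{m\times n}$, and let $p_i$ and $q_k$ be its columns and rows, normalized to sum one. We write $\|\cdot\|$ for the supremum norm. For a coupling $\pi$ of $p$ and $q$, let $I(\pi):=\operatorname{KL}(\pi,p\otimes q)$. As in [1, Section 3.2], we set for $\varepsilon\ge0$
$$W_A^\varepsilon(p,q):=\min_{\pi}\big\{\langle A,\pi\rangle+\varepsilon\|A\|I(\pi)\big\},\qquad S^\varepsilon_A(p,q):=W_A^\varepsilon(p,q)-\tfrac12W_A^\varepsilon(p,p)-\tfrac12W_A^\varepsilon(q,q).$$
With the regularizer used in the experiments of [1], define
$$\mathcal F(A)_{i,i'}:=S_A^\varepsilon(p_i,p_{i'})+\tau\|p_i-p_{i'}\|_1,\qquad \mathcal G(B)_{k,l}:=S_B^\varepsilon(q_k,q_l)+\tau\|q_k-q_l\|_1 .$$
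The normalized iteration [1, Algorithm 1] reads
$$B^{t+1}=\mathcal F(A^t)/\|\mathcal F(A^t)\|,\qquad A^{t+1}=\mathcal G(B^{t+1})/\|\mathcal G(B^{t+1})\|.\tag{1}$$
A *fixed point* is a pair of symmetric matrices, each with zero diagonal, entries in $[-1,1]$ and largest entry $1$, such that
$$\mathcal F(A)=\lambda_{\mathcal F}B,\qquad\mathcal G(B)=\lambda_{\mathcal G}A,\qquad\lambda_{\mathcal F},\lambda_{\mathcal G}>0.$$
We allow negative entries because the positivity criterion of [11] is not known to hold for learned costs, see [13].

The *singular value* of a fixed point is $\lambda:=\sqrt{\lambda_{\mathcal F}\lambda_{\mathcal G}}$, and the fixed point is *dominant* if $\lambda$ is maximal. Since $|W_A^\varepsilon|\le\|A\|$, we have $\lambda_{\mathcal F},\lambda_{\mathcal G}\le2+2\tau$. By compactness, a dominant fixed point exists as soon as any fixed point does.

### 2.2 Manifold Data

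Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge1$ with smooth positive probability densities $\rho_1,\rho_2$. Let $\varphi\ge0$ be Lipschitz on $[0,\infty)$ and zero on $[1,\infty)$, such that $\mu:=\varphi(|\xi|)\,d\xi$ is a probability measure on $\mathbb R^d$. We put $\sigma^2:=\int\xi_1^2\,d\mu$.

**Assumption 1.** We consider a sequence of datasets with $h\to0$ and $\tau=h^a$, where $a\in(0,2)$ is fixed. The data are
$$X_{k,i}=\varphi(\operatorname{dist}(x_i,y_k)/h),\qquad x_i,y_k\in M.$$
There are Borel partitions $(U_i)_{i=1}^n$ and $(V_k)_{k=1}^m$ of $M$ with $\int_{U_i}\rho_1=1/n$ and $\int_{V_k}\rho_2=1/m$, such that $U_i$ and $V_k$ lie within distance $h^3$ of $x_i$ and $y_k$, respectively.

The assumption covers fine regular grids on flat tori. For $d\ge2$ and $n$ independent points, such a partition exists with high probability with radius $O((\log n)^{3/4}n^{-1/d})$, see [12, Theorem 2]. Hence it also covers random positions with $\min\{m,n\}\ge h^{-3d-1}$.

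Assumption 1 is in force from now on, and all statements refer to sufficiently small $h$. Constants $C$ do not depend on $h$, and error terms are uniform in all points.

For $x\in U_i$, let $P_1(x)$ be the probability measure whose density on $V_k$ is proportional to $X_{k,i}\rho_2$. Its cell masses form the vector $p_i$. For $y\in V_k$, define $P_2(y)$ in the same way by the density $X_{k,i}\rho_1$ on $U_i$. Let $R_j(x,y):=\|P_j(x)-P_j(y)\|_{L^1}$.

**Lemma 2.** *If $x'\sim P_j(x)$, then $\xi:=h^{-1}\exp_x^{-1}(x')$ satisfies $|\xi|<3/2$ and has the density*
$$\varphi(|\xi|)\big(1+h\langle\nabla\log\rho_{3-j}(x),\xi\rangle\big)+O(h^2).$$
*Moreover, with $s:=\operatorname{dist}(x,y)/h$, we have $R_j\le C(s+h)$, and $R_j=2$ for $s\ge3$.*

*Proof.* For $x\in U_i$ and $y\in V_k$, the entry $X_{k,i}$ equals $\varphi(\operatorname{dist}(x,y)/h)+O(h^2)$ and vanishes if $\operatorname{dist}(x,y)\ge h+2h^3$. The volume element in normal coordinates is $1+O(h^2)$. Expanding $\rho_{3-j}$ and normalizing gives the density. The claims on $R_j$ follow because $\varphi$ is Lipschitz and the supports are disjoint for $s\ge3$. ∎

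### 2.3 Reduction to a Monotone Equation

We work with bounded Borel functions $b=(b_1,b_2)$ on $Z:=\{1,2\}\times M\times M$, and call the first coordinate the *type*. A pair of matrices $(B,A)$ is identified with the *step function* whose components are constant on the cells $U_i\times U_{i'}$ and $V_k\times V_l$, respectively.

A *coupling at* $z=(j,x,y)$ is a coupling $\pi$ of $P_j(x)$ and $P_j(y)$. We write $z'=(3-j,x',y')$ with $(x',y')\sim\pi$, and define
$$\mathcal W^\varepsilon b(z):=\inf_\pi\big\{\mathbb E\,b(z')+\varepsilon I(\pi)\big\},\qquad \mathcal Hb(z):=b_j(x,y)-\tfrac12b_j(x,x)-\tfrac12b_j(y,y).$$
Let $\mathcal Pb(z):=\mathbb E\,b(z')$ for the independent coupling. The operator $\mathcal W^\varepsilon$ takes values in the step functions, is monotone in $b$ and $\varepsilon$, and commutes with adding constants. It satisfies
$$\mathcal W^\varepsilon b\le\mathcal Pb,\qquad\mathcal W^{\varepsilon_1+\varepsilon_2}(b+\tilde b)\ge\mathcal W^{\varepsilon_1}b+\mathcal W^{\varepsilon_2}\tilde b.\tag{2}$$
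On step functions it agrees with discrete entropic OT. Indeed, passing to cell masses does not increase $I$, and spreading a discrete coupling independently within the cells preserves $I$.

If $(A,B)$ is a fixed point, then by homogeneity $D:=(\frac{\lambda_{\mathcal F}}\lambda B,A)$ solves
$$\lambda D=\mathcal H\mathcal W^{c\varepsilon}D+c\tau R,\qquad c_j=\|D_{3-j}\|.\tag{3}$$
Here the *weight* $c$ takes the value $c_j$ at points of type $j$. If $\lambda\ge3/4$, then $c_1=1$ and $c_2\in[\frac14,4]$. Conversely, every symmetric solution of (3) with $\lambda>0$ and $\max D_j=\|D_j\|>0$ becomes a fixed point with singular value $\lambda$ after normalization. Unless stated otherwise, weights lie in $[\frac14,4]$.

The operator $\mathcal H$ is not monotone. The next lemma removes it.

**Lemma 3.** *Let $\alpha>0$, let $c$ be a weight, and let $f$ be a symmetric step function.*

1. *The equation*
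$$(1+\alpha)b=\mathcal W^{c\varepsilon}b+f\tag{4}$$
*has a unique solution. It is a symmetric step function, depends continuously on $(\alpha,c,f)$, and satisfies $\min f\le\alpha b\le\max f$. Functions satisfying (4) with "$\le$" lie below $b$, and those with "$\ge$" lie above $b$.*
2. *$D=\mathcal Hb$ is the unique step function with $(1+\alpha)D=\mathcal H(\mathcal W^{c\varepsilon}D+f)$.*
3. *If $b-\psi$ is maximal at $z$, then $\alpha b(z)\le(\mathcal W^{c\varepsilon}\psi-\psi+f)(z)$. At a minimum, the reverse inequality holds.*

*Proof.* 1. The map $b\mapsto(\mathcal W^{c\varepsilon}b+f)/(1+\alpha)$ is a monotone contraction. On step functions it is continuous in the parameters.

2. Write $(g\oplus g)(z):=g_j(x)+g_j(y)$ and $(Pg)_j(x):=\int g_{3-j}\,dP_j(x)$. Since all couplings at $z$ have the same marginals,
$$\mathcal W^{c\varepsilon}(b+g\oplus g)=\mathcal W^{c\varepsilon}b+Pg\oplus Pg,\qquad\text{hence}\qquad\mathcal H\mathcal W^{c\varepsilon}=\mathcal H\mathcal W^{c\varepsilon}\mathcal H.\tag{5}$$
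Thus $\mathcal Hb$ is a solution. Any solution $D$ has zero diagonal and satisfies $(1+\alpha)D=\mathcal W^{c\varepsilon}D+f-g_0\oplus g_0$ for some $g_0$. With $g:=(1+\alpha-P)^{-1}g_0$, the function $D+g\oplus g$ solves (4). Therefore $D=\mathcal Hb$.

3. Apply $\mathcal W^{c\varepsilon}$ to $b\le\psi+b(z)-\psi(z)$, or to the reverse inequality. ∎

If an extremum in part 3 is not attained, we take a point that is extremal up to $h^3$. This adds an error $h^3$, which is negligible everywhere below.

## 3 Couplings

### 3.1 One-Step Estimates

For $z=(j,x,y)$, we set
$$r:=\operatorname{dist}(x,y),\qquad s:=r/h,\qquad N:=\sqrt{1+s^2},$$
and mark values at $z'$ by a prime. In this subsection $r\le r_0$, with $r_0$ from Lemma 20. We identify $T_yM$ with $T_xM$ by parallel transport, and choose measurably an orthonormal basis whose first vector $e$ points from $x$ to $y$.

Write $x'=\exp_x(h\xi)$, $y'=\exp_y(h\zeta)$ and $w:=\zeta-\xi=(w_1,w_\perp)$. By Lemmas 2 and 20, every coupling satisfies
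$$|w|\le3,\qquad|\mathbb Ew|\le Ch,\qquad\mathbb Ew_1^2\le4\sigma^2+Ch,\qquad s'^2=|se+w|^2+O\big((r+h)^2\big).\tag{6}$$

**Lemma 4.**

1. *Partition the unit ball into $k$ cells, and let $Q$ be an orthogonal matrix. Draw $\hat\xi\sim\mu$, and draw $\hat\zeta$ from $\mu$ conditioned on the cell of $\hat\xi$. There is a coupling at $z$ with $I\le\log k$ such that $(\xi,\zeta)=(\hat\xi,Q\hat\zeta)$ with probability $1-O(h)$.*
2. *Every coupling satisfies $\Gamma\,\mathbb E|w|^2+I\ge\frac d2\log\Gamma-C$ for all $\Gamma>0$.*

*Proof.* 1. Both $\hat\xi$ and $Q\hat\zeta$ have law $\mu$. They are independent given the cell, so their mutual information is at most $\log k$. By Lemma 2, there are Markov kernels that turn $\mu$ into the laws of $\xi$ and $\zeta$ and move only mass $O(h)$. Applying them independently does not increase $I$.

2. By the Gibbs inequality, the left-hand side is at least $-\log\mathbb E\,e^{-\Gamma|w|^2}$ for the independent coupling. This expectation is at most $C\Gamma^{-d/2}$, because $\zeta$ has a bounded density. ∎

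**Lemma 5.** *Every coupling satisfies $|N'-N|\le|w|+Ch$ and*
$$\mathbb E(N'-N)\ge C^{-1}N^{-3}\,\mathbb E|w|^2-Ch,\tag{7}$$
$$\mathbb E(N'-N)=\frac{\mathbb E|w_\perp|^2}{2N}+O(N^{-2}+h),\qquad(N'-N)^2=w_1^2+O(N^{-1}+h).\tag{8}$$

*Proof.* Since $r+h\le2hN$, (6) gives $N'=g(se+w)+O(h)$ with $g(v):=\sqrt{1+|v|^2}$. The function $g$ is 1-Lipschitz. Its Hessian has the radial eigenvalue $g^{-3}$ and the tangential eigenvalue $g^{-1}$, and its third derivatives are $O(g^{-2})$. Taylor's formula and $|\mathbb Ew|\le Ch$ give the claims. ∎

**Lemma 6.** *Let $\gamma,\delta\in(0,1)$ and $\Psi:=(s^2+\frac{1-\gamma}2\delta^2)^{\gamma/2}$. There are $r_1,C_*>0$, depending on $\gamma$ and $\delta$, with the following properties.*

1. *If $s\le\delta$, every coupling satisfies $\mathbb E\Psi'-\Psi\le C_*(\mathbb E|w|^2+h)$.*
2. *If $s\ge\delta$ and $r\le r_1$, some coupling satisfies $I\le C_*$ and $\mathbb E\Psi'-\Psi\le-s^{\gamma-2}/C_*$.*

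*Proof.* Put $S:=\Psi^{1/\gamma}$. Taylor's formula and (6) give, with constants depending on $\gamma$ and $\delta$,
$$\mathbb E\Psi'-\Psi=\frac\gamma2S^{\gamma-2}\Big[\mathbb E|w|^2-(2-\gamma)\frac{s^2}{S^2}\mathbb Ew_1^2+O\big(\mathbb E|w|^3+r+h\big)\Big].$$
This proves part 1. For $s\ge\delta$, we have $(2-\gamma)s^2/S^2\ge\frac{4-2\gamma}{3-\gamma}>1$.

Apply Lemma 4 with $Q=\mathrm{Id}$ and boxes of length $\varrho$ in direction $e$ and width $\varrho^2$ in the other directions. Then $\mathbb E|w_\perp|^2+\mathbb E|w|^3\le C(\varrho^3+h)$. Since the density of $\mu$ is bounded, and bounded below on some ball, we also have $\mathbb Ew_1^2\ge\varrho^2/C-Ch$. If we fix first $\varrho$ and then $r_1$ small enough, the bracket lies below a negative constant. ∎

### 3.2 Hölder Continuity

Consider the random walk that uses $P_1$ and $P_2$ alternately, and put $\bar t:=\min\{1+t,h^{-2}\}$.

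**Lemma 7.** *For $\gamma\in(0,1)$, there is a Markovian coupling of two such walks for which, starting from any $z$, the positions at time $t$ differ with probability at most $C(1+s)^\gamma\,\bar t^{-\gamma/2}$.*

*Proof.* Fix $\delta$ so small that $R\le1$ for $s\le\delta$. For $s\le\delta$ we use a maximal coupling, so that the walks meet with probability at least $1/2$ and stay together afterwards. For $s>\delta$ and $r\le r_1$ we use Lemma 6, and elsewhere the independent coupling.

Let $\Psi_0:=(\Psi+7)1_{x\ne y}$. For $0<s\le\delta$, we have $\Psi'\le5$ and hence $\mathbb E\Psi_0'\le6\le\Psi_0-1$. Together with Lemma 6, this shows that $\Psi_0$ has drift at most $-(1+s)^{\gamma-2}/C$ on $0<r\le r_1$.

It suffices to treat $1\le t\le h^{-2}$. Stop when the walks meet or when $s>r_1\sqrt t$. By optional stopping, the second event has probability at most $C\Psi_0(z)t^{-\gamma/2}$, and the stopping time has mean at most $C\Psi_0(z)t^{1-\gamma/2}$. Markov's inequality finishes the proof. ∎

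Set $\alpha_0:=\sigma^2h^2/2$. We measure mixed differences by
$$[b]:=\sup|b_j(\tilde x,\tilde y)-b_j(\tilde x,y)-b_j(x,\tilde y)+b_j(x,y)|,$$
where the supremum runs over both types and $\operatorname{dist}(x,\tilde x),\operatorname{dist}(y,\tilde y)\le2h$.

**Lemma 8.** *Let $\gamma\in(0,1)$, $\alpha_0\le\alpha\le1$ and $\|f\|=O(\alpha)$. Let $b$ solve either (4), or the linear equation $(1+\alpha)b=\mathcal Pb+f$ with Borel $f$. If $z,\tilde z$ have arbitrary types and their positions differ by at most $kh$, $k\ge2$, then*
$$|b(z)-b(\tilde z)|\le C(k\sqrt\alpha)^\gamma.$$
*In the linear case, moreover, $[b]\le C\alpha^\gamma$.*

*Proof.* We use that
$$\sum_{t\ge0}\alpha(1+\alpha)^{-t-1}\,\bar t^{-p}\le C\alpha^p,\qquad0<p<1.\tag{9}$$
For (4), put $\Omega_j(x,\tilde x):=\sup_y|b_j(x,y)-b_j(\tilde x,y)|$, and let $(x',\tilde x')$ be one step of the coupling from Lemma 7. Given a coupling $(x',y')$, glue the two so that $\tilde x'$ and $y'$ are independent given $x'$. By data processing, $(\tilde x',y')$ has no more mutual information than $(x',y')$. The same holds with $x$ and $\tilde x$ exchanged. Hence
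$$(1+\alpha)\Omega_j(x,\tilde x)\le\mathbb E\,\Omega_{3-j}(x',\tilde x')+2\|f\|1_{x\ne\tilde x}.$$
Iterating and applying Lemma 7 and (9) gives the estimate in the first position, and by symmetry in the second.

In the linear case, $b=\sum_t(1+\alpha)^{-t-1}\mathcal P^tf$, where $\mathcal P^t$ integrates against a product of two $t$-step laws. By Lemma 7, the laws started at $x$ and $\tilde x$ differ in total variation by at most $Ck^\gamma\bar t^{-\gamma/2}$. Thus (9) with $p=\gamma/2$ and $p=\gamma$ gives the two estimates.

Finally, in both cases $(1+\alpha)b_j(x,y)-f_j(x,y)$ lies between the infimum and the supremum of $b_{3-j}$ within distance $2h$ of $x$ and $y$. This covers a change of type. ∎

## 4 Geodesic Distances

In this section, $\varepsilon/\varepsilon_*\to\vartheta\in[0,1)$ and $\alpha_*:=2(1-\vartheta)\tau$. Then
$$\varepsilon=o(\tau),\qquad\tfrac d4\varepsilon\log(1/\tau)=2\vartheta\tau+o(\tau),\qquad h=o(\sqrt\tau).\tag{10}$$

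**Proposition 9.** *Let $\alpha_*/2\le\alpha\le8\tau$, and let $b$ solve (4) with $f=c\tau(R-2)$. Put*
$$\beta:=\frac{\sqrt{\alpha/2}}\sigma,\qquad\kappa_-:=\frac{\alpha_*}\alpha\min_jc_j,\qquad\kappa_+:=\frac{\alpha_*}\alpha\max_jc_j.$$
*Then, uniformly in $\alpha$ and $c$, we have $\|b_1-b_2\|\to0$ and*
$$\kappa_-e^{-\beta N}-o(1)\le-b\le\kappa_+e^{-\beta N}+o(1).$$

*Proof.* Lemma 3 gives $-8\tau\le\alpha b\le0$, and Lemma 8 gives the first claim. Fix a small $\delta>0$. Below, $C$ is independent of $\delta$, while the $o$-terms may depend on it.

*Step 1: $b\ge-\kappa_+-o(1)$.* Let $V:[0,\infty)\to[0,1]$ be smooth and nondecreasing, equal to the identity on $[0,\frac12]$ and constant on $[1,\infty)$. Let $z$ minimize $b-\psi$, where $\psi:=\delta V(\sqrt\tau N)$. By (7), every coupling satisfies $\mathbb E\psi'-\psi\ge-C\delta\tau$. If $s\ge3$, then $f(z)=0$, and Lemma 3 yields $b(z)\ge-C\delta$.

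If $s<3$, then (7) gives $\mathbb E\psi'-\psi\ge C^{-1}\delta\sqrt\tau\,\mathbb E|w|^2-o(\tau)$. Since $\varepsilon\le\tau$, we may apply part 2 of Lemma 4 with $\Gamma=\delta/(4C\sqrt\tau)$. With (10), we obtain
$$\alpha b(z)\ge c\,\tfrac d4\varepsilon\log(1/\tau)-2c\tau-o(\tau)=-c\alpha_*-o(\tau).$$
In both cases, $\inf b\ge-\kappa_+-C\delta-o(1)$. Now let $\delta\to0$.

*Step 2: $b\le-\kappa_-+o(1)$ on the diagonal.* Take $\gamma<1$ so close to $1$ that $a(1-\gamma/2)<1$. With $\Psi$ from Lemma 6 and a large constant $\Gamma>9C_*$, let $z$ maximize $b-\Gamma\tau^{\gamma/2}\Psi$. Since $b$ is bounded, we have $s\le\tau^{-1/2}$ at $z$, and so $r\to0$. If $s\ge\delta$, Lemmas 3 and 6 would give
$$-8\tau\le\alpha b(z)\le-\Gamma\tau^{\gamma/2}s^{\gamma-2}/C_*+4C_*\varepsilon\le-9\tau+o(\tau),$$
which is impossible. Hence $s<\delta$.

We now use Lemma 4 with $Q=\mathrm{Id}$ and cubes of side $\varrho=\tau^{(3-2\gamma)/4}$. This coupling satisfies
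$$I\le(3-2\gamma)\tfrac d4\log(1/\tau)+C,\qquad\tau^{\gamma/2}(\mathbb E|w|^2+h)\le C\tau^{\gamma/2}(\varrho^2+h)=o(\tau).$$
By Lemmas 2, 3 and 6,
$$\alpha b(z)\le-2c\tau\big(1-(3-2\gamma)\vartheta-C\delta\big)+o(\tau).$$
As $\Psi$ is minimal on the diagonal, $b$ is at most $b(z)+o(1)$ there. Letting $\delta\to0$ and $\gamma\to1$ proves the claim.

*Step 3: the profile.* Choose a smooth, concave, nondecreasing function $V$, constant near infinity, such that both $V$ and $\ddot V$ are within $\delta$ of $v\mapsto-e^{-v}$. It is obtained by cutting off $-e^{-v}$ far out and integrating twice from infinity. Let $\psi:=V(\beta N)$. Where $\beta N\ge\delta$, Taylor's formula and (8) give
$$\mathbb E\psi'-\psi=\frac\alpha{4\sigma^2}\Big[\frac{\dot V(\beta N)}{\beta N}\mathbb E|w_\perp|^2+\ddot V(\beta N)\,\mathbb Ew_1^2\Big]+o(\tau).$$
By (6), the bracket is at least $4\sigma^2\ddot V(\beta N)-o(1)$.

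Conversely, apply Lemma 4 with small cubes of a fixed size and the reflection $Q$ at $e^\perp$. This coupling comes arbitrarily close to the lower bound, and its entropic cost is $O(\varepsilon)=o(\tau)$. Therefore
$$\mathcal W^{c\varepsilon}(\kappa_\pm\psi)-\kappa_\pm\psi=\alpha\kappa_\pm\ddot V(\beta N)+o(\tau)\qquad\text{where }\beta N\ge\delta.\tag{11}$$
Let $z$ maximize $b-\kappa_-\psi$. If $\beta N\ge\delta$, then $f(z)=0$, and Lemma 3 and (11) bound the maximum by $C\delta+o(1)$. Otherwise, Step 2 and Lemma 8 bound it by $C\sqrt\delta+o(1)$. In the same way, (11) and Step 1 give $b-\kappa_+\psi\ge-C\delta-o(1)$. Let $\delta\to0$. ∎

We can now identify the fixed points below the threshold.

**Theorem 10.** *Let Assumption 1 hold and $\varepsilon/\varepsilon_*\to\vartheta\in[0,1)$. Then dominant fixed points exist for small $h$. All of them satisfy $\lambda=1+2(1-\vartheta)\tau+o(\tau)$ and, uniformly in the indices,*
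$$A_{k,l}=1-e^{-\operatorname{dist}(y_k,y_l)/\ell}+o(1),\qquad B_{i,i'}=1-e^{-\operatorname{dist}(x_i,x_{i'})/\ell}+o(1),\qquad\ell=\frac{\sigma h}{\sqrt{(1-\vartheta)\tau}}.$$
*For $\varepsilon=0$, the same holds for every fixed point with nonnegative entries.*

*Proof.* For $b$ as in Proposition 9, the function $D=\mathcal Hb$ satisfies
$$\|D_1-D_2\|\to0,\qquad\kappa_--o(1)\le\|D_j\|\le\kappa_++o(1).\tag{12}$$
The upper bound uses $b\le0$, and the lower bound follows by evaluating at two distant points.

Consider any solution of (3) with $c_1=1$, $c_2\in[\frac14,4]$ and $\alpha:=\lambda-1\ge\alpha_*/2$. By Lemma 3, $D=\mathcal Hb$, where $b$ solves (4) with $f=c\tau(R-2)$. From $1=\|D_2\|\le\|b\|\le8\tau/\alpha$, we get $\alpha\le8\tau$. Now (12) yields $c_2=\|D_1\|\to1$, and then $\alpha/\alpha_*\to1$. Thus Proposition 9 gives
$$D=1-e^{-r/\ell}+o(1).\tag{13}$$

To construct such a solution, set $c_1=1$ and consider the continuous map
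$$(\alpha,c_2)\mapsto\big(\alpha\|D_2\|,\ \|D_1\|/\|D_2\|\big),\qquad D:=\mathcal Hb.$$
By (12), it maps $[\alpha_*/2,2\alpha_*]\times[\frac34,\frac54]$ into itself. Brouwer's theorem provides parameters with $\|D_2\|=1$ and $\|D_1\|=c_2$, that is, a solution of (3). By (13), it satisfies $\max D_j=\|D_j\|$ and so yields a fixed point. Consequently, dominant fixed points exist and have $\lambda\ge1+\alpha_*/2$. Hence (13) applies to them.

Finally, let $\varepsilon=0$ and $A,B\ge0$. Then the debiasing terms vanish and $\lambda_{\mathcal F},\lambda_{\mathcal G}\le1+2\tau$. Hence $(B,A)-1$ satisfies (4) with "$\ge$" for $\alpha=2\tau$ and $f=\tau(R-2)$. By Proposition 9, the entries for distant points tend to $1$. It follows that $\lambda_{\mathcal F},\lambda_{\mathcal G},c_2\to1$.

Suppose that $\lambda\le1+\tau$, and put $c_-:=\min_jc_j$. Then $D-2c_-$ satisfies (4) with "$\ge$" for $\alpha=\tau$ and $f=c_-\tau(R-2)$. Proposition 9 gives $\|D\|\ge2-o(1)$, a contradiction. So $\lambda>1+\tau=1+\alpha_*/2$, and (13) applies again. ∎

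Although $\ell\to0$, distances on all of $M$ can be read off by shortest paths, as in [16].

**Corollary 11.** *In the situation of Theorem 10, join two features if $A_{k,l}\le1-e^{-1}$. Then $\ell$ times the graph distance between $k$ and $l$ equals $\operatorname{dist}(y_k,y_l)+o(1)$, uniformly in $k,l$.*

*Proof.* For fixed $\delta>0$ and small $h$, all pairs at distance at most $(1-\delta)\ell$ are joined, and no pair at distance at least $(1+\delta)\ell$ is. The second fact gives the lower bound. For the upper bound, subdivide a geodesic and use that the features are $h^3$-dense, where $h^3=o(\ell)$. ∎

**Remark 12.** Matrices with the asymptotics of Theorem 10 can be computed by a convergent iteration. Freeze $c=1$ and $\lambda=1+\alpha_*$ in (3) and iterate. By (5), this is the image under $\mathcal H$ of the contraction in Lemma 3. From any symmetric start with zero diagonal and norm at most one, the error after $t$ steps is $O((1+\alpha_*)^{-t})$. The limit satisfies (13) by Proposition 9.

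## 5 Spectral Distances

In this section, $d\ge2$ and $\liminf\varepsilon/\varepsilon_*>1$. We fix $1<\vartheta_0<\vartheta_1<\vartheta_2$ with $\varepsilon\ge\vartheta_2\varepsilon_*$ and put
$$\varepsilon_1:=\vartheta_1\varepsilon_*,\qquad\varepsilon_2:=(\vartheta_2-\vartheta_1)\varepsilon_*.$$
We split the entropy by (2). The part $\varepsilon_1$ cancels the regularizer, and the part $\varepsilon_2$ makes the remaining problem asymptotically linear.

### 5.1 Linearization

**Lemma 13.** *Let the weights range over a fixed compact subset of $(0,\infty)$. There is a function $\Phi$ on $M\times M$ with $\|\Phi\|\to0$ and*
$$\mathcal W^{c\varepsilon_1}\Phi+c\tau(R-2)\ge\Phi-o(h^2).$$

*Proof.* Let $K:=\tau^{-1/(2\vartheta_0)}$, so that $K\to\infty$ and $hK\to0$. Fix $0<\eta<\min\{1,a(1-1/\vartheta_0)\}$. With constants $\kappa>0$ and $r_2<r_0/4$ chosen below, define
$$\Phi:=\kappa\,\varepsilon_1K^{2-\eta}(K+N)^\eta\,\chi(r).$$
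Here $\chi$ is a smooth cutoff, equal to $1$ on $[0,2r_2]$ and to $0$ on $[3r_2,\infty)$. Both $\|\Phi\|$ and the $C^2$-norm of $\Phi$ on $\{r\ge r_2/2\}$ are $O(\tau K^2h^{-\eta})=o(1)$. For $r\ge r_2$, Lemma 2 therefore gives $\mathbb E\Phi'-\Phi=o(h^2)$ for all couplings, which proves the claim there.

For $r\le r_2$, Taylor's formula and $K\to\infty$ yield
$$\mathbb E\Phi'-\Phi\ge\kappa\eta\,\varepsilon_1K^{2-\eta}(K+N)^{\eta-1}\Big[\mathbb E(N'-N)-\frac{1-\eta/2}{2(K+N)}\mathbb E(N'-N)^2\Big].\tag{14}$$

*Case $s\ge s_0$, for a large constant $s_0\ge3$.* Together, (7) and (8) give
$$\mathbb E(N'-N)\ge\frac{(\mathbb E|w_\perp|^2-C/N)_+}{2N}-Ch.$$
Hence $2(K+N)$ times the bracket in (14) is at least
$$\mathbb E\big[|w_\perp|^2-(1-\eta/2)w_1^2\big]-C(s_0^{-1}+r_2+hK).\tag{15}$$
For the independent coupling, the expectation equals $2\sigma^2(d-2+\eta/2)+O(h)$. This is at least $\eta\sigma^2-O(h)$ because $d\ge2$.

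Choose $s_0$ and $r_2$ so that (15) is at least $\eta\sigma^2/2$ for the independent coupling. For an arbitrary coupling, Pinsker's inequality bounds (15) below by $\eta\sigma^2/2-C\sqrt I\ge-C'I$. Since $K^{2-\eta}(K+N)^{\eta-2}\le1$, we get $\mathbb E\Phi'-\Phi\ge-C'\kappa\varepsilon_1I$. For small $\kappa$, this is at least $-c\varepsilon_1I$. As $R=2$ here, the claim follows.

*Case $s<s_0$.* By Lemma 5, the bracket in (14) is at least $C^{-1}\mathbb E|w|^2-Ch$. Thus $\mathbb E\Phi'-\Phi\ge\varepsilon_1(C^{-1}K\,\mathbb E|w|^2-o(1))$. Part 2 of Lemma 4 now gives
$$\mathbb E\Phi'-\Phi+c\varepsilon_1I\ge c\varepsilon_1\big(\tfrac d2\log K-C\big)=2c\tau\frac{\vartheta_1}{\vartheta_0}-o(\tau)\ge2c\tau.\qquad∎$$

Let $\rho$ be the probability density proportional to $\rho_1\rho_2$, and set
$$L:=\Delta+\nabla\log\rho\cdot\nabla,\qquad\mathbf L:=L_x+L_y.$$
Define $\mathbf L_j$ in the same way with $\rho_{3-j}^2$ in place of $\rho$, so that $\mathbf L_1+\mathbf L_2=2\mathbf L$. For smooth $v$ on $M\times M$, Lemma 2 gives $(\mathcal Pv)_j=v+\alpha_0\mathbf L_jv+o(h^2)$. Consequently,
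$$\tilde v_j:=v+\tfrac{\alpha_0}2(\mathbf L_j-\mathbf L)v\qquad\text{satisfies}\qquad\mathcal P\tilde v=\tilde v+\alpha_0\mathbf Lv+o(h^2).\tag{16}$$
For $F$ on $Z$, put
$$\bar F:=\tfrac12(F_1+F_2),\qquad\mathcal J_hF:=\alpha_0(1+\alpha_0-\mathcal P)^{-1}F,\qquad\mathcal JF:=(1-\mathbf L)^{-1}\bar F.$$
By elliptic regularity, $\mathcal J$ is compact into $C(M\times M)$.

**Lemma 14.** *We have $\sup_{\|F\|\le1}\|\mathcal J_hF-\mathcal JF\|\to0$.*

*Proof.* Since $\mathcal J_h$ has norm one, (16) with $v=\mathcal Jg$ shows that $\mathcal J_hg\to\mathcal Jg$ for smooth $g$ on $M\times M$.

Let $\|F^h\|\le1$. Along a subsequence, $\bar F^h\to f$ weakly-$*$, and thus $\mathcal JF^h\to\mathcal Jf$ uniformly. By Lemma 8 and the Arzelà–Ascoli argument, we may assume that both components of $\mathcal J_hF^h$ converge uniformly to one continuous function $v$.

The kernels $P_1,P_2$ are the conditional laws of the measure with density proportional to $X_{k,i}\rho_1(x)\rho_2(y)$ on $U_i\times V_k$. Hence $\mathcal J_h$ is self-adjoint for a probability measure on $Z$ whose density converges uniformly to $\frac12\rho\otimes\rho$. Passing to the limit in $\langle\mathcal J_hF^h,g\rangle=\langle F^h,\mathcal J_hg\rangle$ gives $v=\mathcal Jf$. ∎

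The difference of two couplings at $z$ annihilates functions of a single position. Pinsker's inequality therefore gives $\mathbb E\,b(z')\ge\mathcal Pb(z)-[b]\sqrt{2I}$, and so
$$\mathcal W^{c\varepsilon_2}b\ge\mathcal Pb-\frac{[b]^2}{2c\varepsilon_2}.\tag{17}$$

**Proposition 15.** *Let $F$ be a symmetric step function with $\|F\|=O(1)$. Let $b$ solve (4) with $\alpha=\alpha_0$ and $f=c\tau(R-2)+\alpha_0F$. Then $\|b-\mathcal JF\|\to0$, uniformly in $F$ and $c$.*

*Proof.* Put $b^0:=\mathcal J_hF$. By (2) and Lemma 3, $b\le b^0$. Choose $\gamma<1$ with $4\gamma>2+a$. Lemma 8 gives $[b^0]\le Ch^{2\gamma}$, so the last term in (17) is $o(h^2)$. By (2) and Lemma 13,
$$\mathcal W^{c\varepsilon}(b^0+\Phi)+f\ge(1+\alpha_0)b^0+\Phi-\alpha_0\delta_h$$
for some $0\le\delta_h\to0$. Thus $b^0+\Phi-\|\Phi\|-\delta_h$ satisfies (4) with "$\le$" and lies below $b$. Lemma 14 finishes the proof. ∎

### 5.2 Collapse to One Coordinate

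Let $0=\omega_0<\omega_1\le\omega_2\le\dots$ be the eigenvalues of $-L$, with eigenfunctions $\phi_k$ that are orthonormal in $L^2(\rho)$. Define
$$u_*(x,y):=\frac{(\phi_1(x)-\phi_1(y))^2}{(\max\phi_1-\min\phi_1)^2},\qquad\Lambda(F):=\frac{\langle\bar F,\phi_1\otimes\phi_1\rangle}{\langle u_*,\phi_1\otimes\phi_1\rangle},$$
with inner products in $L^2(\rho\otimes\rho)$.

**Theorem 16.** *Let Assumption 1 hold with $d\ge2$, $\omega_1<\omega_2$ and $\liminf\varepsilon/\varepsilon_*>1$. Then dominant fixed points exist for small $h$. All of them satisfy $\lambda=1-\sigma^2\omega_1h^2+o(h^2)$ and, uniformly in the indices,*
$$A_{k,l}=u_*(y_k,y_l)+o(1),\qquad B_{i,i'}=u_*(x_i,x_{i'})+o(1).$$

*Proof.* Consider the compact operator $\mathcal K:=\mathcal H\mathcal J$ on bounded symmetric functions, and put $\nu_*:=1+2\omega_1$. For $k,l\ge1$, it divides the coefficient of $\phi_k\otimes\phi_l$ by $1+\omega_k+\omega_l$. Moreover, $\nu_*\mathcal Ku_*=u_*$ and $\nu_*\Lambda\circ\mathcal K=\Lambda$.

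An eigenfunction of $\mathcal K$ with nonzero eigenvalue is continuous, independent of the type, and zero on the diagonal. Hence it is not of the form $g\oplus g$, and it has a nonzero coefficient with $k,l\ge1$. As $\omega_1<\omega_2$, the spectral radius of $\nu_*\mathcal K$ on $\ker\Lambda$ is less than one. We choose an equivalent norm $|\cdot|\ge\|\cdot\|$ on $\ker\Lambda$ in which $\nu_*\mathcal K$ has norm $q<1$.

*Existence.* Let $\mathcal C$ be the set of symmetric step functions $D$ with zero diagonal, $\Lambda(D)=1$ and $|D-u_*|\le\frac14$. It is compact, convex and, for small $h$, nonempty. For $D\in\mathcal C$ and $\nu\in[\nu_*/2,2\nu_*]$, let $b$ be the solution in Proposition 15 with $F=\nu D$ and $c_j=\|D_{3-j}\|$. Then
$$E:=\mathcal Hb=\nu\mathcal KD+o(1),\qquad\Lambda(E)=\nu/\nu_*+o(1).$$
Therefore, the continuous map
$$(D,\nu)\mapsto\Big(\frac E{\Lambda(E)},\frac\nu{\Lambda(E)}\Big)=(\nu_*\mathcal KD,\nu_*)+o(1)$$
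sends $\mathcal C\times[\nu_*/2,2\nu_*]$ into itself. Brouwer's theorem gives a pair with $E=D$ and $\nu=\nu_*+o(1)$. By Lemma 3, $D$ solves (3) with
$$\lambda=1+\alpha_0(1-\nu).\tag{18}$$
Since $\|D-u_*\|\le\frac14$, we have $\max D_j=\|D_j\|$. Thus $D$ yields a fixed point.

*Identification.* Let $D$ now belong to a dominant fixed point, and define $\nu$ by (18). By the existence part, $\nu\le\nu_*+o(1)$.

Suppose that $\nu\le0$. Then $D=\mathcal Hb$, where $b\le0$ solves (4) with $\alpha=\lambda-1\ge\alpha_0$ and $f=c\tau(R-2)$. The solution for $\alpha_0$ is nonpositive, so it lies below $b$ by comparison. It tends to zero by Proposition 15, which contradicts $\|D_2\|=1$. Hence $\nu>0$.

Rewrite (3) as $(1+\alpha_0)D=\mathcal H(\mathcal W^{c\varepsilon}D+c\tau(R-2)+\alpha_0\nu D)$. Lemma 3 and Proposition 15 give
$$D=\nu\mathcal KD+o(1).$$
Thus $D^\perp:=D-\Lambda(D)u_*$ satisfies $|D^\perp|\le(q+o(1))|D^\perp|+o(1)$ and tends to zero. Since $D_2=A$ has largest entry $1$, we get $\Lambda(D)\to1$ and $D\to u_*$. Applying $\Lambda$ to the last display gives $\nu\to\nu_*$. ∎

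The collapse is also visible in the iteration itself.

**Theorem 17.** *Under the assumptions of Theorem 16, let $u_0$ be continuous with $\Lambda(u_0)>0$. Start (1) from symmetric matrices with zero diagonal, $\|A^0\|=1$ and $A^0_{k,l}=u_0(y_k,y_l)+o(1)$. Then*
$$\lim_{T\to\infty}\ \limsup_{h\to0}\ \max_{k,l}\big|A_{k,l}^{\lfloor T/h^2\rfloor}-u_*(y_k,y_l)\big|=0.$$

*Proof.* We count half-steps, so that the type alternates with $t$. By homogeneity and (5), the iterates are $\mathcal Hb^t/c^t$, where
$$b^0=A^0,\qquad b^{t+1}=\mathcal W^{c^t\varepsilon}b^t+c^t\tau(R-2),\qquad c^t:=\|\mathcal Hb^t\|.$$
Fix $T$ and put $u^\theta:=\mathcal He^{\theta\mathbf L}u_0$. Since $\Lambda(u^\theta)=e^{-2\omega_1\theta}\Lambda(u_0)$, there is $c_0>0$ with $2c_0\le\|u^\theta\|\le2$ for $\theta\le\sigma^2T$.

Choose a smooth $v$ with $\|v-u_0\|\le\delta<c_0/5$. Let $\tilde v^t$ be the correction (16) of $e^{t\alpha_0\mathbf L}v$. For $t\le2T/h^2$, we have $\mathcal P\tilde v^t=\tilde v^{t+1}+o(h^2)$ and $[\tilde v^t]=O(h^2)$. As long as the earlier weights lie in $[c_0,3]$, induction with (2), (17) and Lemma 13 gives
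$$\tilde v^t+\Phi-e_t\le b^t\le\tilde v^t+e_t,\qquad e_t=\delta+o(1)+t\cdot o(h^2).$$
Hence $\|\mathcal Hb^t-u^{t\alpha_0}\|\le4\delta+o(1)$. This keeps $c^t$ in $[c_0,3]$ and closes the induction.

As $\delta$ is arbitrary, $A^{\lfloor T/h^2\rfloor}$ converges uniformly to $u^\theta/\|u^\theta\|$ with $\theta=\sigma^2T$. Finally, $e^{2\omega_1\theta}u^\theta\to\Lambda(u_0)u_*$ uniformly as $\theta\to\infty$, because $\omega_1<\omega_2$ and $e^{\mathbf L}$ is bounded from $L^2$ to $C(M\times M)$. ∎

**Remark 18.** Theorem 17 applies to the normalization of $1-e^{-\operatorname{dist}/\ell_0}$ for every small fixed $\ell_0$, since $e^{-\operatorname{dist}/\ell_0}$ is proportional to an approximate identity. So, above the threshold, the iteration discards the geometry even when it is supplied as initialization.

The link with principal components was found in [13] for $\varepsilon=\infty$ and $\tau=0$, where the maps are linear. In our model, it extends down to $\varepsilon_*$, which tends to zero. The single-cell experiments in [1] use $\varepsilon=10^{-1}$ and $\tau=10^{-3}$, for which $\varepsilon_*\approx1.2\cdot10^{-3}/d$. We do not claim that those data satisfy Assumption 1.

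## 6 Conclusions

For densely sampled radial bumps on a closed manifold and $\tau=h^a$, $0<a<2$, exact OT learns an explicit function of the geodesic distance. The dominant Sinkhorn fixed points do the same when $\varepsilon/\varepsilon_*\to\vartheta<1$, and the entropy changes only the length scale. For $d\ge2$ and a simple first eigenvalue, this range is sharp: beyond it, they retain a single coordinate.

We have not treated the critical case $\varepsilon/\varepsilon_*\to1$, noisy or sparsely sampled data, or non-dominant Sinkhorn fixed points. Above the threshold, dimension one and multiple eigenvalues remain open. We also do not prove that (1) converges from arbitrary initializations.

## A Supplementary Material

**Theorem 19** (see [15]). *Let $\pi$ be a coupling and $\pi_0$ the product of its marginals.*

1. *(Data processing) Applying a Markov kernel to one coordinate does not increase $I(\pi)$.*
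2. *(Pinsker) $\|\pi-\pi_0\|_{L^1}\le\sqrt{2I(\pi)}$.*
3. *(Gibbs) $\int g\,d\pi+I(\pi)\ge-\log\int e^{-g}\,d\pi_0$ for bounded measurable $g$.*

The following expansion is standard. Related estimates appear in [3].

**Lemma 20.** *There are $C>0$ and $r_0>0$, smaller than the injectivity radius, with the following property. Let $v,\xi,\zeta\in T_xM$ have length at most $r_0$. Let $y=\exp_xv$, and let $\zeta^\parallel$ be the parallel transport of $\zeta$ to $y$. Then*
$$\big|\operatorname{dist}^2(\exp_x\xi,\exp_y\zeta^\parallel)-|v+\zeta-\xi|^2\big|\le C(|\xi|+|\zeta|)^2(|v|+|\xi|+|\zeta|)^2.$$

*Proof.* The difference $g(v,\xi,\zeta)$ on the left is smooth. In normal coordinates at $x$, the metric is Euclidean up to quadratic terms, and $\exp_y\zeta^\parallel=v+\zeta$ up to cubic terms. Hence $g$ vanishes to fourth order at the origin, and its second derivatives are $O((|v|+|\xi|+|\zeta|)^2)$. By the first variation formula, $g$ and its first derivatives in $(\xi,\zeta)$ vanish at $\xi=\zeta=0$. Taylor's formula in $(\xi,\zeta)$ and the compactness of $M$ give the claim. ∎
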